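# From Informative Absence to Learnable Restriction

Claude

*Autonomous unpublished manuscript*

### Lexical breadth, context structure, and effective counts in language learning

## Abstract

An expression that a learner has never heard may be prohibited, or it may be rare. Bayesian accounts decide between these explanations with a prior over usage rates. When can the weight of an absence be learned from experience alone? We answer this question for environments in which use depends in an arbitrary, unknown way on speakers, topics, or other contextual factors. Suppose a learner follows $M$ independent candidate expressions across $n_j$ levels of each factor, and every permitted expression has at least even odds of appearing across $t_jn_j$ levels. We prove necessary and sufficient conditions for learning the probability of permission. The product of all the $t_j$ must be small relative to $\log M$. In addition, partial products of the $t_j$ must be small relative to the *product* of the corresponding $n_j$ when contexts are nested, and relative to their *sum* when contexts are crossed. If this second condition fails, no number of expressions can compensate. We also prove that every record of occurrences in overlapping contexts has an effective count, which behaves under sampling of contexts exactly as an ordinary frequency behaves under independent sampling of tokens. Consequently, once contexts are plentiful, continued absence can be predicted with the same optimal error exponent as in independent data.

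**Keywords:** indirect negative evidence; learnability; context diversity; exchangeable arrays; unseen species; minimax estimation.

## 1. Introduction

Most English speakers have heard neither *She lobbed the umpire a towel* nor *She donated the museum a painting*. Many accept the first sentence and reject the second. One gap in their experience is treated as an accident and the other as a restriction. How can a learner come to know how much a gap means? The question goes back to Baker [1]. Hierarchical and sampling-based models answer it by comparing what was heard with what was expected [2, 3], while critics have argued that linguistic input is too sparse for that comparison to succeed [4].

Zhao [5] recently showed that the answer depends on how experience is divided among contexts. In a Beta hierarchy of usage rates, evidence against an absent form grows logarithmically with the number of contexts and doubly logarithmically with repetition inside them. These rates are determined by the prior mass near zero. Zhao also reports that a fitted Beta model substantially overestimates complete absence in child speech, and identifies the low-usage region and the dependence among speakers and topics as matters for further study. A learner faces the same difficulty, since the prior that gives absence its force must itself be acquired.

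Research on unseen species suggests that this may be possible. The frequencies of rare items carry information about unobserved ones [6]. With independent sampling, that information reaches a logarithmic factor beyond the sample and no further [7–9], and the optimal error exponent is known [10]. Extensions cover several fixed populations [11] and dependence between species observed together [12]. With a fixed number of sampling occasions, the unseen fraction is in general unidentifiable [13]. In all of this work, the occurrences of an item on different sampling units are independent given its rates. Word occurrences cluster [14], however, and when utterances share both speakers and topics, they cannot be divided into independent units at all.

We determine exactly when restriction is learnable in such environments, for any fixed number of nested or crossed factors and with no parametric model of use. We then establish an exact reduction from sampling contexts to sampling tokens, which extends the optimal exponent of [10] to these dependent settings. Section 2 states the results, Section 3 develops their consequences, and Supplements S1–S6 contain the proofs.

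## 2. Theory

### 2.1 Nested and crossed environments

Fix $k$ contextual factors. An occasion $c=(c_1,\dots,c_k)\in\mathbb N^k$ specifies a level of each, and $Y_c\in\{0,1\}$ records whether the expression occurs. For every subset $A\subseteq[k]=\{1,\dots,k\}$ and every choice of levels $c_A$, let $U_{A,c_A}$ be an independent uniform variable on $[0,1]$. A **crossed environment** is an array

$$Y_c=\Gamma\big((U_{A,c_A})_{A\subseteq[k]}\big),\tag{1}$$

where $\Gamma$ is any measurable $\{0,1\}$-valued function. Each speaker, topic, and speaker–topic pair thus has its own random effect, and the effects may combine in any way. This is the standard form of a separately exchangeable array [15].

The environment is **nested** if $\Gamma$ uses only the sets $\emptyset,[1],[2],\dots,[k]$, as with utterances within conversations within families. The hierarchy of [5] is a nested environment with $k=2$. Both classes are closed under finite mixtures.

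The variable $U_\emptyset$ holds the properties of the expression itself. The expression is prohibited ($Z=0$) if $P(Y_c=1\mid U_\emptyset)=0$, and permitted ($Z=1$) otherwise. Write $\pi=P(Z=1)$. The *box* $m$ is the set of occasions $[m_1]\times\dots\times[m_k]$, and $F(m)$ is the probability that the expression is absent throughout it.

The learner observes box $n$ for $M\ge2$ candidate expressions, whose arrays are independent draws from one unknown environment. These might be combinations with similar structural support. For an unheard candidate,

$$P(Z=1\mid\text{absent from box }n)=1-\frac{1-\pi}{F(n)}.\tag{2}$$

The proportion of unheard candidates estimates $F(n)$. Provided that $F(n)$ is bounded away from zero, learning the significance of absence therefore amounts to learning $\pi$.

### 2.2 A joint law for the learnability of restriction

No learner can distinguish prohibition from arbitrarily rare use. We therefore fix a box $N$, with $N_j\ge n_j$, representing the speech of the wider community. An environment is **attestable** if, conditional on $U_\emptyset$, a permitted expression occurs in box $N$ with probability at least $1/2$. Define the shortfall ratios

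$$t_j=N_j/n_j,\qquad \tau=t_1\cdots t_k.$$

We call restriction **learnable** along a sequence of triples $(M,n,N)$ if

$$\inf_{\hat\pi}\ \sup\ \mathbb E|\hat\pi-\pi|\longrightarrow0.$$

The supremum is over attestable environments of the given type. Estimators may be randomized and may depend on $M$, $n$, and $N$.

**Proposition 1 (learnability law).** Fix $k$ and any sequence $(M,n,N)$.

(a) In nested environments, restriction is learnable if and only if

$$\boxed{\ \tau=o(\log M)\quad\text{and}\quad \prod_{i\le j}t_i=o\Big(\prod_{i\le j}n_i\Big)\ \text{ for every }j\in[k].\ }\tag{3}$$

(b) In crossed environments, restriction is learnable if and only if

$$\boxed{\ \tau=o(\log M)\quad\text{and}\quad \prod_{i\in S}t_i=o\Big(\sum_{i\in S}n_i\Big)\ \text{ for every nonempty }S\subseteq[k].\ }\tag{4}$$

If the second condition in (3) or (4) fails, then along a subsequence there are pairs of attestable environments of that type with *identical* distributions on box $n$, whose values of $\pi$ differ by at least a positive constant.

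The proof of sufficiency (Supplement S2) merges contexts into blocks and extrapolates with low-degree polynomials. The proof of necessity (Supplement S3) begins with two environments that are nearly indistinguishable. It then cancels the remaining difference exactly, using environments that resample the levels of a fixed table. The cost of this cancellation is exponential in the number of levels of the table, however many cells it has. This produces the sum in (4).

The law identifies two separate resources. Lexical breadth supplies the calibration, with logarithmic returns. Contexts determine whether there is anything for a large lexicon to calibrate.

### 2.3 Every record has an effective count

Proposition 1 has the same lexical condition for every context structure. An exact identity lies behind this agreement.

Let $V$ be a finite set of contexts with weights $\ell_v>0$. Identify a token with the set $x\subseteq V$ of contexts it belongs to, and suppose $0<\ell(x)\le1$, where $\ell(x)=\sum_{v\in x}\ell_v$. A **record** $H$ is a finite list of tokens, which may overlap arbitrarily. For $0<w\le1$, retain each context $v$ independently with probability $w^{\ell_v}$. Let $H_w$ consist of the tokens whose contexts are all retained. If every token has one speaker and one topic, each of weight $1/2$, then every token survives with probability $w$, but the survivals are dependent.

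**Proposition 2 (effective count).** For every record $H$ there is a nonnegative integer random variable $K(H)$, unique in distribution, such that

$$P(H_w\text{ is empty})=\mathbb E\big[(1-w)^{K(H)}\big]\qquad\text{for all }0<w\le1.\tag{5}$$

It is zero if $H$ is empty and almost surely positive otherwise. Sampling contexts and then drawing the count has the same distribution as drawing the count and then sampling its units independently:

$$K(H_w)\ \overset{d}{=}\ \operatorname{Binomial}(K(H),w).\tag{6}$$

If the tokens are distinct and all have weight one, then $\mathbb EK(H)$ equals the number of tokens.

Inclusion–exclusion gives the only possible formula,

$$P(K(H)=i)=\sum_{J\subseteq H}(-1)^{|J|+i}\binom{\ell(\bigcup J)}{i}.\tag{7}$$

The substance of the proposition is that these alternating sums are never negative (Supplement S4). In particular, the probability that a $p$-random vertex set contains no edge of a given $k$-uniform hypergraph is a completely monotone function of $p^k$ on $(0,1)$.

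### 2.4 Any environment reduces to one persistent rate

Suppose now that experience grows in all factors together. Fix $\nu_j>0$ and weights $\ell_j>0$ with $\sum_j\ell_j=1$. At exposure $s$, the learner sees a box with independent Poisson sides of means $\nu_js^{\ell_j}$, so the expected number of occasions is proportional to $s$. Give each level of factor $j$ the weight $\ell_j$. Let $K_s$ be the effective count of the observed record, and let $\tilde F(s)$ be the probability that this record is empty.

**Proposition 3 (single-rate reduction).** For every crossed environment there is a random variable $\Lambda\ge0$, with $P(\Lambda>0)=\pi$, such that for all $s>0$,

$$\tilde F(s)=\mathbb E e^{-s\Lambda},\qquad K_s\ \overset d=\ \operatorname{Poisson}(s\Lambda).\tag{8}$$

From $M$ independent records at exposure one, $\tilde F(s)$ can be estimated with mean absolute error at most $M^{-\min(1/2,\,1/s)}$, for every $s\ge1$ and every $k$.

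A single uncertain, persistent rate is the simplest of the uncertain-rate models considered in [5]. Proposition 3 shows that, with an arbitrary rate distribution and with effective counts in place of raw frequencies, it represents every environment (Supplement S5).

### 2.5 The optimal accuracy of predicted absence

The reduction also applies to boxes of fixed size. The next result concerns prediction and needs no attestability assumption.

**Proposition 4 (prediction exponent).** Fix $k$, and let $M\to\infty$ with $\tau$ bounded and $\min_jn_j/\log M\to\infty$. Over all nested environments, and also over all crossed environments,

$$\inf_{\hat F}\ \sup\ \mathbb E|\hat F-F(N)|=M^{-\min(1/2,\,1/\tau)+o(1)}.\tag{9}$$

The proof is in Supplement S6. The exponent is the one obtained by Polyanskiy and Wu [10] for independent sampling. It is unaffected by the number of factors, by their interactions, and by the way the shortfall is divided among them.

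## 3. Results

### 3.1 Context diversity has a square-root threshold

Consider the two-level design of [5], with $C$ contexts and $n$ observations in each. Let the community have $C'\ge C$ contexts with $n'\ge n$ observations in each. Condition (3) becomes

$$C\gg\sqrt{C'},\qquad Cn\gg\sqrt{C'n'},\qquad Cn\gg C'n'/\log M.$$

The last two requirements involve only total exposure. Its allocation matters for learnability through the first requirement alone. Below that threshold, neither repetition nor a larger lexicon makes restriction learnable. Above it, no further diversity is required.

### 3.2 Crossed contexts demand more experience

Suppose each of the $k$ factors has $n$ observed levels and $N$ community levels, and the lexical condition holds. Nested contexts then require $n\gg N^{1/2}$, whatever their depth. Crossed contexts require

$$n\gg N^{k/(k+1)}.$$

With speakers crossed with topics, the threshold is $N^{2/3}$. The same exponents occur in quantum algorithms and polynomial approximations for finding a marked $k$-tuple [16, 17], with a matching lower bound for element distinctness [18]. Here they arise as statistical limits, with matching lower bounds for every $k$.

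### 3.3 Effective counts bound the evidence in an absence

The table evaluates (7) when speakers and topics have weight $1/2$.

| Record | $P(K=1)$ | $P(K=2)$ | $P(K=3)$ | Mean |
|---|---|---|---|---|
| Two tokens with no shared context | 0 | 1 | 0 | 2 |
| One speaker on two topics | 1/2 | 3/8 | 1/16 | 2 |
| Two speakers, each on the same two topics | 0 | 1/2 | 1/4 | 4 |

Thus a form heard twice from one speaker counts as a singleton half the time.

By (8), identities and inequalities for mixed Poisson frequencies hold for effective counts. For example, let $p_i=P(K_1=i)$. Chao's Cauchy–Schwarz argument [19] gives $p_1^2\le 2p_2\,\mathbb E[e^{-\Lambda};\Lambda>0]$. Under the sampling scheme of Section 2.4, every environment with $\pi>0$ therefore satisfies

$$P(Z=1\mid\text{unheard})\ \ge\ \frac{p_1^2}{2p_0p_2}.$$

Every quantity on the right can be estimated from the learner's input.

## 4. Discussion

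### 4.1 When a prior is indispensable

Proposition 1 locates the boundary between the two positions described in Section 1. Inside it, a learner needs no assumption about the shape of the usage distribution, because other expressions reveal what an absence is worth. Outside it, attestable languages with different proportions of prohibited forms can produce similar or identical experience. Reliable conclusions must then draw on further assumptions or further observations, such as the opportunity labels studied in [5].

### 4.2 Scope of the results

The results concern what the input can support, and they do not imply that children compute these estimators. They assume independence across expressions and exclude production errors. The thresholds are asymptotic, with $k$ fixed. If every factor has at least $\log M$ observed levels, the lexical condition implies the context conditions. The difference between nesting and crossing therefore concerns factors with few levels. Designs that mix the two are special cases of (1), so (4) is sufficient for them. We have not determined their exact thresholds.

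## 5. Conclusion

The evidential value of absence can be learned without a parametric model of use, under conditions that can be stated exactly. The lexicon bridges a logarithmic gap between individual and community experience. Contexts impose a second limit, governed by a product when they are nested and by a sum when they are crossed. When contexts are plentiful, effective counts make absence as predictable, to leading order in the exponent, as it is under independent sampling.

---

# Supplement

Sections S1–S3 prove Proposition 1. Sections S4, S5, and S6 prove Propositions 2, 3, and 4, respectively.

## S1. Extrapolating along one factor

For an integer $m\ge1$ and $x\in[0,1]$, write $G_m(x)=1-(1-x)^m$. This function is increasing and concave, and

$$\tfrac12\min(1,mx)\le G_m(x)\le\min(1,mx).\tag{10}$$

We use two properties of (1).

First, fix all sides of a box except side $j$, and condition on the effects $U_{A,\cdot}$ with $j\notin A$. The slices $c_j=1,2,\dots$ are then independent and identically distributed. Hence

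$$F(m)=\mathbb E(1-\theta)^{m_j},\tag{11}$$

where the law of $\theta\in[0,1]$ does not depend on $m_j$. The same form holds after averaging over random values of the other sides.

Second, we may *merge* the levels of each factor $j$ into consecutive blocks of length $h_j$, recording whether the expression occurs in each product of blocks. Bundling the corresponding effects shows that the merged array is an environment of the same type, with the same $U_\emptyset$.

The following lemma is a relative-error form of the Newman–Rivlin approximation of monomials; see [20].

**Lemma A.** For integers $d,D\ge1$ there is a polynomial $P=\sum_{m=1}^da_mG_m$, with $\sum_m|a_m|\le3^d$, such that

$$(1-\epsilon)G_D\le P\le G_D\quad\text{on }[0,1],\qquad \epsilon=8e^{-d^2/(4D)}.$$

If $D\le d$, we may take $\epsilon=0$.

**Proof.** Let $W$ be a sum of $D$ independent random signs, and write $1-x=\cos\alpha$. Then $G_D(x)=\mathbb E[1-\cos W\alpha]$. Define

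$$P(x)=\mathbb E\big[(1-\cos W\alpha)\,\mathbf 1_{|W|\le d}\big].$$

We have $\cos m\alpha=T_m(1-x)$, where the coefficients of the Chebyshev polynomial $T_m$ have sum one and absolute sum at most $3^m$. Thus $P$ has the stated form, and $P=G_D$ if $D\le d$.

Next, $0\le1-\cos W\alpha\le\min(2,W^2x)$. Also, $|W|>d$ has probability at most $2e^{-d^2/(2D)}$, and $\mathbb EW^4\le3D^2$. Cauchy–Schwarz gives

$$0\le G_D(x)-P(x)\le4e^{-d^2/(4D)}\min(1,Dx).$$

Now apply (10). $\square$

## S2. Why the conditions are sufficient

Put $\tau_j=t_1\cdots t_j$ and $\tau_0=1$. We construct a statistic $g$ of one observed array whose mean is uniformly close to $\pi$ and which satisfies $\|g\|_\infty\le M^{o(1)}$. Its average over the $M$ expressions then has standard deviation tending to zero.

### S2.1 Crossed contexts

Number the factors so that $n_1\le\dots\le n_k$. Condition (4) gives $\tau_j=o(n_j)$. Fix an integer $r\ge60$, and set

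$$d_j=\lceil r^{2j}\tau_j\rceil,\qquad h_j=\lfloor n_j/d_j\rfloor,\qquad D_j=\lceil2rd_jt_j\rceil.$$

Eventually $d_j\le n_j$, so that $h_j\ge n_j/(2d_j)$ and $h_jD_j\ge rN_j$. Merge with block lengths $h_j$, and let $f(m)$ be the probability of an occurrence in the merged box $m$. The merged box $d$ is observed.

The merged box $D$ contains $r$ translates of the original box $N$ that share no level of any factor. Given $U_\emptyset$, these are independent. Attestability therefore gives $|f(D)-\pi|\le2^{-r}$.

Let $a^{(j)}_m$ and $\epsilon_j$ come from Lemma A with parameters $d_j,D_j$. By (11), for any values of the other sides,

$$\Big|f(\dots,D_j,\dots)-\sum_{m=1}^{d_j}a_m^{(j)}f(\dots,m,\dots)\Big|\le\epsilon_j.$$

Define

$$g=\sum_{m_1=1}^{d_1}\cdots\sum_{m_k=1}^{d_k}\Big(\prod_ja^{(j)}_{m_j}\Big)\mathbf 1\{\text{an occurrence in merged box }m\}.$$

Applying the preceding inequality in the order $j=1,\dots,k$ yields

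$$|\mathbb Eg-f(D)|\le\sum_{j=1}^k3^{d_1+\dots+d_{j-1}}\epsilon_j.$$

Our choices give

$$d_1+\dots+d_{j-1}\le4r^{2j-2}\tau_{j-1},\qquad \frac{d_j^2}{4D_j}\ge\frac{d_j}{12rt_j}\ge\frac{r^{2j-1}\tau_{j-1}}{12}.$$

Since $4\log3<5$, the sum is at most $8ke^{5-r/12}$. Moreover, $\|g\|_\infty\le3^{4r^{2k}\tau}=M^{o(1)}$. The upper limit of the minimax error is therefore at most $2^{-r}+8ke^{5-r/12}$. Letting $r\to\infty$ completes the proof. $\square$

### S2.2 Nested contexts

Here we move the extrapolation toward the top of the hierarchy. Let $B=\sqrt{\tau\log M}$, which is eventually at least one. Define successively

$$d_j=\min\big\{n_j,\ \lceil B/(d_1\cdots d_{j-1})\rceil\big\}.$$

The rule takes $d_j=n_j$ until the product would reach $B$, and takes $d_j=1$ once it has. Hence

$$\min(n_1\cdots n_j,B)\le d_1\cdots d_j\le2B.$$

By (3), $\rho=\min_j(d_1\cdots d_j/\tau_j)\to\infty$. Note that $d_1\ge\rho$. Set

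$$h_j=\lfloor n_j/d_j\rfloor,\qquad D_1=\lceil d_1^2/\sqrt\rho\,\rceil,\qquad D_j=\max(1,\lfloor d_j^2/16\rfloor)\quad(j\ge2),$$

and let $N'_j=h_jD_j$. Then $N_1'/N_1\ge d_1/(2t_1\sqrt\rho)$, and $N'_j/N_j\ge d_j/(64t_j)$ for $j\ge2$. Consequently,

$$\eta=\min_j\prod_{i\le j}\frac{N'_i}{N_i}\ge64^{-k}\sqrt\rho\longrightarrow\infty.$$

*A permitted expression appears in box $N'$.* Fix one branch of the hierarchy, and let $\mathbb E_j$ denote expectation given its effects down to depth $j$. Let $f_j^m$ be the corresponding conditional probability of an occurrence below its depth-$j$ context, when the box is $m$. Then

$$f_k^m=Y_c,\qquad f^m_{j-1}=G_{m_j}(\mathbb E_{j-1}f_j^m).$$

By (10), an inequality $f_j^{N'}\ge\alpha f_j^N$ implies

$$f_{j-1}^{N'}\ge\tfrac12\min(1,\alpha N_j'/N_j)\,f_{j-1}^N.$$

Starting from $\alpha=1$ at depth $k$, we obtain

$$f_1^{N'}\ge2^{-k}\Big(\min_{1\le j\le k}\prod_{i=2}^j\frac{N_i'}{N_i}\Big)f_1^N.$$

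On $\{Z=1\}$, attestability gives $\mathbb E_0f_1^N\ge1/(2N_1)$, and so $N_1'\,\mathbb E_0f_1^{N'}\ge2^{-k-1}\eta$. On this event,

$$P(\text{absent from box }N'\mid U_\emptyset)\le\exp(-2^{-k-1}\eta)\longrightarrow0.\tag{12}$$

*The statistic.* Merge with block lengths $h_j$. From now on, $\mathbb E_j$ and $f_j=f_j^D$ refer to the merged hierarchy. Let $P_j=\sum_ma_m^{(j)}G_m$ come from Lemma A with parameters $d_j,D_j$. Its error satisfies $\epsilon_j\le1/2$ for $j\ge2$, and $\epsilon_1\to0$.

Give each observed leaf its occurrence indicator. Give a context at depth $j-1$ the value

$$\sum_{m=1}^{d_j}a_m^{(j)}\Big[1-\prod_{i=1}^m(1-g_i)\Big],$$

where $g_1,\dots,g_{d_j}$ are the values of its children. Let $g$ be the value at the root.

Let $\bar g_j$ be the $\mathbb E_j$-mean of the value at depth $j$. Children are conditionally independent and identically distributed, so $\bar g_{j-1}=P_j(\mathbb E_{j-1}\bar g_j)$. Concavity gives $G_D(\alpha x)\ge\alpha G_D(x)$ for $0\le\alpha\le1$. Downward induction now shows that

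$$2^{j-k}f_j\le\bar g_j\le f_j\qquad(1\le j\le k).$$

With $x=\mathbb E_0f_1$, it follows that eventually

$$(1-\epsilon_1)\,G_{D_1}(2^{-k}x)\le\bar g_0\le1.$$

On $\{Z=1\}$, (12) says that $(1-x)^{D_1}\to0$ uniformly. Since $D_1\to\infty$, this forces $D_1x\to\infty$, and hence $\bar g_0\to1$, uniformly. On $\{Z=0\}$ we have $g=0$. Thus $\mathbb Eg-\pi\to0$ uniformly over environments.

Finally, if the children have values bounded by $b\ge1$, their parent's value is bounded by $(12b)^{d_j}$. Hence

$$\log\|g\|_\infty\le k(\log12)\,d_1\cdots d_k\le5kB=o(\log M).\qquad\square$$

## S3. Why the conditions are necessary

### S3.1 Two nearly indistinguishable rate distributions

The analytic construction below follows the method of [10, 21]. We include the proof because we need both a gap above zero and bounds uniform in the parameters.

**Lemma B.** There is an absolute constant $\kappa>0$ with the following property. For $0<a\le1$, $b>0$, and $\beta=ab/2$, there are probability laws $\Pi_\pm$ on $\{0\}\cup[a,\infty)$ whose Poisson mixtures have $\chi^2$-divergence at most $e^{-b}/4$, and

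$$\int e^{-s\lambda}\,d(\Pi_+-\Pi_-)=\frac{2\kappa}{1+\beta}(1-e^{-as})^2e^{-\beta\coth(as/2)}\qquad(s>0).\tag{13}$$

In particular, their masses at zero differ by $\Delta(\beta)=2\kappa e^{-\beta}/(1+\beta)$.

**Proof.** On the unit disc, define

$$\Phi(z)=\exp\Big(-\beta\frac{1+z}{1-z}\Big),\qquad\varphi(z)=(1-z)^2\Phi(z)=\sum_m\varphi_mz^m.$$

Then $|\Phi|\le1$ and $\varphi'=-2(1-z+\beta)\Phi$. Parseval's identity and Cauchy–Schwarz give $\sum_m|\varphi_m|\le7(1+\beta)$. The signed measure $\sigma=\sum_m\varphi_m\delta_{am}$ has total mass $\varphi(1-)=0$.

Let $\Pi_0$ have density $\lambda^{-2}$ on $[1,\infty)$. For $\kappa\le1/14$, the measures

$$\Pi_\pm=\frac12\Pi_0+\frac{|\sigma|}{2\|\sigma\|}\pm\frac{\kappa}{1+\beta}\,\sigma$$

are probability laws, dominate $\Pi_0/2$, and satisfy (13). Letting $s\to\infty$ gives the difference at zero.

Let $\alpha_i=\int e^{-\lambda}\lambda^i/i!\,d\sigma$. Then $\sum_i\alpha_i\zeta^i=\varphi(e^{-as})$ with $s=1-\zeta$. For $|\zeta|<1$ we have $\operatorname{Re}(1/s)\ge1/2$. Every term in the partial-fraction expansion of $\coth$ has positive real part on the right half-plane, so

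$$\operatorname{Re}\coth(as/2)\ge\operatorname{Re}\frac2{as}\ge\frac1a.$$

Thus $|\Phi(e^{-as})|\le e^{-b/2}$. The generating function of $(\alpha_i)$ is bounded by $4e^{-b/2}$, and its derivative by $(4+2\beta)e^{-b/2}$. By Parseval,

$$\sum_i(i+1)^2\alpha_i^2\le64(1+\beta)^2e^{-b}.$$

The Poisson mixture of $\Pi_0$ gives each $i\ge2$ mass at least $e^{-1}/(i(i-1))$, and gives positive mass to $0$ and $1$. All its masses are therefore at least $\kappa_0(i+1)^{-2}$, for an absolute $\kappa_0>0$. The divergence is at most $512\kappa^2e^{-b}/\kappa_0$, and we choose $\kappa$ accordingly. $\square$

For a nonempty set $S$ of factors, write $n_S=\prod_{j\in S}n_j$ and $t_S=\prod_{j\in S}t_j$. Define two *homogeneous environments* as follows. Draw $\lambda$ from $\Pi_\pm$ using $U_\emptyset$. Let $Y_c$ depend only on $c_S$, with independent $\operatorname{Bernoulli}(1-e^{-\lambda/n_S})$ values for distinct $c_S$.

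These environments are nested when $S=[k]$. They are attestable when $a=1/t_S$, because a permitted expression then occurs in box $N$ with probability at least $1-e^{-1}$. The observed array can be generated by scattering $\operatorname{Poisson}(\lambda)$ points uniformly among $n_S$ cells. Its two laws therefore satisfy

$$\chi^2(P_+\|P_-)\le e^{-b}/4.\tag{14}$$

### S3.2 The lexical condition

Take $S=[k]$, $a=1/\tau$, and $b=\log M$. The laws of $M$ independent arrays have divergence at most $e^{1/4}-1$, and hence total variation distance below $1/2$. By Le Cam's two-point bound, every estimator has mean absolute error at least $\Delta(\beta)/4$ in one of the environments. Here $\beta=(\log M)/(2\tau)$. Unless $\tau=o(\log M)$, this error is bounded away from zero along a subsequence.

### S3.3 The context conditions

Suppose the second condition in (4) fails for $S$. Pass to a subsequence on which $\sum_{j\in S}n_j\le Ct_S$ for a constant $C$, and on which each $t_j$ is either bounded or tends to infinity.

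*Case 1: all $t_j$ with $j\in S$ are bounded.* Fix $j\in S$. Along a further subsequence, $n_j$ is constant. Take the divided difference on $n_j+2$ distinct points, one equal to zero and the rest in $[1/2,1]$. It annihilates polynomials of degree at most $n_j$ and has a nonzero coefficient at zero. Its normalized positive and negative parts are two laws for a rate $\theta$, with the same first $n_j$ moments and different masses at zero.

Let $Y_c$ depend only on $c_j$, with independent $\operatorname{Bernoulli}(\theta)$ values. The two resulting environments are attestable and have identical observed laws.

*Case 2: some $t_j$ with $j\in S$ tends to infinity.* Remove from $S$ the factors with bounded $t_j$, enlarging $C$. Our arrays will not depend on factors outside $S$, so we omit those factors from the notation.

Take the homogeneous environments with $a=1/t_S$ and $b=(4C+2)t_S$. Their values of $\pi$ differ by the constant $\Delta=\Delta(2C+1)$. By (14), $\|P_+-P_-\|_1\le e^{-b/2}$.

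For a binary table $y$ on the observed box, let $O_y$ be the law obtained by permuting the levels of each factor uniformly and independently. Since $P_\pm$ are invariant under these permutations,

$$P_+-P_-=\sum_y\big(P_+(y)-P_-(y)\big)\,O_y.\tag{15}$$

We now use polarization, in the manner of signed de Finetti representations [22]. As measures on maps from $[m]$ to itself,

$$\text{uniform law on permutations}=\sum_{\emptyset\ne T\subseteq[m]}(-1)^{m-|T|}\frac{|T|^m}{m!}\operatorname{Unif}(T)^{\otimes m}.\tag{16}$$

Indeed, a map with image $I$ receives mass $\frac1{m!}\sum_{T\supseteq I}(-1)^{m-|T|}$, which vanishes unless $I=[m]$. The coefficients in (16) have absolute sum at most $2^mm^m/m!\le e^{2m}$.

Apply (16) to each factor. This writes $O_y$ as a signed combination, of total weight at most $e^{2Ct_S}$, of the observed laws of the crossed environments

$$Y_c=y\big((\xi_{j,c_j})_{j\in S}\big),\qquad \xi_{j,1},\xi_{j,2},\ldots\ \text{independent and uniform on }T_j\subseteq[n_j].$$

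If $y$ vanishes on $\prod_jT_j$, the expression in this environment is prohibited. Otherwise, choose a cell of $\prod_jT_j$ at which $y=1$. Box $N$ reaches that cell with probability at least $\prod_{j\in S}(1-e^{-t_j})$, which eventually exceeds $1/2$. All these environments are thus attestable.

Substitute into (15), and collect the positive and negative terms. They have equal total weight because $P_+-P_-$ has mass zero. We obtain observed laws $Q_\pm$ of attestable environments such that

$$P_+-P_-=\gamma(Q_+-Q_-),\qquad 0\le\gamma\le e^{2Ct_S-b/2}=e^{-t_S}.$$

Therefore

$$\frac{P_++\gamma Q_-}{1+\gamma}=\frac{P_-+\gamma Q_+}{1+\gamma}.$$

The corresponding mixtures of environments are attestable and have identical observed laws. Their values of $\pi$ differ by at least $(\Delta-\gamma)/(1+\gamma)$, which tends to $\Delta$. This proves necessity for crossed contexts.

Finally, suppose the second condition in (3) fails at depth $j$. Regard the prefixes $(c_1,\dots,c_j)$ as levels of a single factor. The learner observes $n_1\cdots n_j$ of them, and the community has $N_1\cdots N_j$. Every one-factor environment on these prefixes is nested. The one-factor case of the argument above therefore supplies the required pair. This completes the proof of Proposition 1. $\square$

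## S4. Why the effective count exists

Write $w=1-z$ and $\Psi_H(z)=P(H_w\text{ is empty})$. By inclusion–exclusion,

$$\Psi_H(z)=\sum_{J\subseteq H}(-1)^{|J|}(1-z)^{\ell(\bigcup J)},\tag{17}$$

which is analytic for $|z|<1$. We show by induction on the number of tokens that its Taylor coefficients are nonnegative. For the induction we also allow empty tokens, which always survive. The empty record has $\Psi_H=1$.

Call $v$ pivotal if some token survives when $v$ is retained and none survives when it is discarded. This event is independent of the state of $v$. With $p_v=(1-z)^{\ell_v}$, the Margulis–Russo formula [23] gives $\partial\Psi_H/\partial p_v=-P(v\text{ is pivotal})$. For $0<z<1$, it follows that

$$(1-z)\Psi_H'(z)=\sum_v\ell_v\,P(H_w\text{ is nonempty and all its tokens contain }v).$$

Split each event according to the first surviving token $x$ in the list, as in the union decomposition of [24]. This token must contain $v$, and it survives with probability $(1-z)^{\ell(x)}$. Given that it survives, another token $y$ survives exactly when all of $y\setminus x$ is retained. The remaining requirement is therefore that no token survive in

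$$H^{x,v}=\big(y\setminus x:\ y\in H,\ y\text{ precedes }x\text{ or }v\notin y\big).$$

Hence

$$\Psi_H'(z)=\sum_{x\in H}\sum_{v\in x}\ell_v\,(1-z)^{\ell(x)-1}\,\Psi_{H^{x,v}}(z).\tag{18}$$

Each record $H^{x,v}$ omits $x$, so the induction hypothesis applies to it. The factor $(1-z)^{\ell(x)-1}$ has nonnegative coefficients because $\ell(x)\le1$. Thus $\Psi_H'$ has nonnegative coefficients. For a nonempty record $\Psi_H(0)=0$, and the induction is complete.

When all tokens have positive weight, $\Psi_H(1-)=1$. Then $\Psi_H$ is the generating function of a unique probability law, which proves (5). Expanding (17) gives (7), and the value at $z=0$ gives the statement about empty records.

Sampling contexts with parameter $w$ and then with parameter $1-z$ is equivalent to sampling once with parameter $w(1-z)$. Consequently,

$$\mathbb Ez^{K(H_w)}=\Psi_H\big(1-w(1-z)\big)=\mathbb E(1-w+wz)^{K(H)},$$

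which is (6).

If the tokens are distinct and have weight one, the union of any two has weight greater than one. By (17), $1-\Psi_H(1-w)=|H|w+o(w)$ as $w\downarrow0$. Hence $\mathbb EK(H)=|H|$. $\square$

## S5. The single-rate reduction

Retain each level of factor $j$ with probability $w^{\ell_j}$. The numbers of remaining levels are independent Poisson variables with means $\nu_j(sw)^{\ell_j}$. By (1), the law of a subarray depends only on its dimensions. The sampled record at exposure $s$ is therefore distributed, up to relabeling, as the record at exposure $sw$. Equation (5) gives

$$\tilde F(u)=\mathbb E(1-u/s)^{K_s}\qquad(0<u\le s).\tag{19}$$

Since $s$ is arbitrary, $(-1)^i\tilde F^{(i)}\ge0$ on $(0,\infty)$ for every $i$. Also $\tilde F(0+)=1$. Bernstein's theorem [25] states that such a function is the Laplace transform of a probability law on $[0,\infty)$. This defines $\Lambda$.

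Equation (19) now reads $\mathbb Ez^{K_s}=\mathbb Ee^{-s\Lambda(1-z)}$, which proves (8). Given $U_\emptyset$, the diagonal variables $Y_{(i,\dots,i)}$ are independent and identically distributed. A permitted expression therefore occurs eventually, and $P(\Lambda=0)=\tilde F(\infty)=1-\pi$.

For the estimator, extend $\tilde F$ to $\operatorname{Re}s\ge0$, where it is bounded by one. When $|1-s|\le1$, the Good–Toulmin statistic

$$\hat G(s)=\frac1M\sum_{i=1}^M(1-s)^{K_1^{(i)}}$$

is unbiased for $\tilde F(s)$, with root mean square error at most $M^{-1/2}$. This settles $1\le s\le2$.

For $s>2$, we use a Carleman-type formula, an explicit counterpart of the complex-analytic bound in [10]. The function $u\mapsto\tilde F(1/u)M^{u-1/s}$ is bounded and analytic on the strip $0<\operatorname{Re}u<1/2$, and continuous on its closure except possibly at $0$. Let $\omega$ be harmonic measure on the boundary, seen from $1/s$. Then

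$$\tilde F(s)=\int\tilde F(1/u)\,M^{u-1/s}\,d\omega(u).$$

On the right boundary, $|1-1/u|=1$. We therefore estimate $\tilde F(s)$ by

$$\operatorname{Re}\int_{\operatorname{Re}u=1/2}\hat G(1/u)\,M^{u-1/s}\,d\omega(u),$$

truncated to $[0,1]$. On the left boundary, the omitted integrand has modulus at most $M^{-1/s}$. On the right boundary, the mean error of the integrand is at most $M^{-1/2}M^{1/2-1/s}=M^{-1/s}$. Since $\omega$ is a probability measure, the total mean error is at most $M^{-1/s}$. $\square$

## S6. Prediction for boxes of fixed size

**Upper bound.** Fix $0<\eta<1$, and put $\nu_j=(1-\eta)n_j$. Draw Poisson sides with these means, independently for each expression. All the resulting boxes lie inside box $n$, except with probability at most $Mk\exp(-\eta^2\min_jn_j/2)$. This is smaller than every fixed power of $1/M$. On the exceptional event, we output zero.

Consider a Poisson box with means $\mu_j\in[N_j,(1+\eta)N_j]$. Apply Proposition 3 with $s=\prod_j\mu_j/\nu_j$ and $\ell_j=\log(\mu_j/\nu_j)/\log s$. For large $M$, its absence probability can be estimated with mean error at most

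$$2M^{-\min(1/2,\,1/\tau_\eta)},\qquad\tau_\eta=\tau\Big(\frac{1+\eta}{1-\eta}\Big)^k.\tag{20}$$

It remains to express $F(N)$ through such probabilities. Fix $j$, and set $d=\lceil\eta\log M\rceil$ and $h=\sqrt{N_j/d}$. Then $h\to\infty$. Define

$$\psi(u)=\big((1-\theta)e^\theta\big)^{N_j},\qquad\theta=-h^{-1}\log(1-u).$$

For $|u|\le1/2$, we have $|\theta|\le1/h\le1/2$, and so $|\psi(u)|\le e^{N_j/h^2}=e^d$. The $i$th Taylor coefficient of $\psi$ thus has modulus at most $2^ie^d$. Let $\psi_*$ be the Taylor polynomial of degree $d-1$.

For real $\theta\in[0,1]$ and $u=1-e^{-h\theta}$,

$$|\psi(u)-\psi_*(u)|\le3e^d(4u)^d\le3e^d(4h\theta)^d.$$

For $u\le1/4$ this follows by summing the Taylor tail. For $u>1/4$ it follows from $0\le\psi\le1$ and the coefficient bounds. Multiplying by $e^{-N_j\theta}$ and maximizing over $\theta$ gives

$$\big|(1-\theta)^{N_j}-e^{-N_j\theta}\psi_*(1-e^{-h\theta})\big|\le3(4/h)^d.$$

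This error is smaller than every fixed power of $1/M$. For large $M$, the approximant is a combination of functions $e^{-\mu\theta}$ with $\mu\in[N_j,(1+\eta)N_j]$, and its coefficients have absolute sum at most $(4e)^d\le M^{3\eta}$.

By (11), replacing $(1-\theta)^{N_j}$ with $e^{-\mu\theta}$ replaces side $j$ with a Poisson side of mean $\mu$. Do this in each factor. Up to an error smaller than every fixed power of $1/M$, we obtain $F(N)$ as a combination of Poisson-box absence probabilities, with total weight at most $M^{3k\eta}$. Estimating each term by (20) and letting $\eta\downarrow0$ proves the upper bound in (9) for crossed environments, and hence for nested ones.

**Lower bound.** Use the homogeneous nested environments of S3.1 with $S=[k]$, $a=1/\log M$, and $b=\log M$, so that $\beta=1/2$. They have $F(N)=\mathbb Ee^{-\tau\lambda}$. By (13) and the inequality $\coth x\le1+1/x$, their values of $F(N)$ differ by at least a constant times $M^{-1/\tau}(\log M)^{-2}$. The two-point argument of S3.2 gives a lower bound of this order.

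Finally, consider environments whose array is either identically zero or identically one. Estimating $F(N)$ is then the same as estimating a Bernoulli parameter from $M$ trials, which requires error of order $M^{-1/2}$. The two lower bounds together prove (9). $\square$
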